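\documentclass[11pt, leqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\newcommand{\bx}{\bar{x}}

\begin{document}

\title{Uniformly Accurate Inequalities for Beta Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tail inequalities of Henzi and D\"umbgen for beta distributions can be off by arbitrarily large factors. We sharpen them and obtain bounds whose relative error is small uniformly in the argument and the parameters. A first family of closed-form bounds has error at most $1/[4n(n-1)]$ at level $n \ge 2$ whenever the second parameter is at least one. A second family reaches error $2^{-n}$ with $O(n)$ terms for all parameters. We also prove that a binomial tail bound of Zhu, Li and Hayashi is tight within the factor $180451625/143327232$, as they conjectured.
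\end{abstract}

\paragraph{MSC2020 subject classifications:} Primary 62E17; 60E15, Secondary 33B20.

\section{Introduction}

Tail probabilities of binomial, Student and Fisher distributions are values of beta distribution functions, and gamma and Poisson tails are limits of such values. Applications often let the parameters and the argument vary together, so one would like explicit bounds whose accuracy depends on none of them.

For $a,b > 0$, we write $\beta_{a,b}(x) = x^{a-1}(1-x)^{b-1}/B(a,b)$ for the density of $\mathrm{Beta}(a,b)$, $B_{a,b}$ for its distribution function, and $\bar{B}_{a,b} = 1 - B_{a,b}$. Henzi and D\"umbgen (2023, Theorem~2.1) improved the two-sided bounds for $B_{a,b}$ of Segura (2016). Their bounds are very good near $0$, but at the mean their ratio is unbounded in $(a,b)$.

Several other approaches are available. Perrault (2025) strengthened the exponential upper bounds of Henzi and D\"umbgen. Alfers and Dinges (1984), McKay (1989) and Zubkov and Serov (2013) bound beta or binomial tails by means of Gaussian ones. The expansions in Temme (1992) and Nemes and Olde Daalhuis (2016) are asymptotic in the parameters, while those of Ferreira et al.\ (2018) converge uniformly in the argument for fixed parameters. Closest to our aim are Zhu, Li and Hayashi (2022). For binomial distributions, that is, for integers $a$ and $b$, they enclose the ratio of tail and point probability within a universal factor of $2$. To our knowledge, none of these results provides a relative error which tends to zero uniformly in $a$, $b$ and $x$.

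In Section~\ref{sec:Roots} we construct a sequence of pairs of bounds. The first pair refines that of Henzi and D\"umbgen. For all real $a > 0$ and $b \ge 1$, the first three pairs have ratio at most $\sqrt{2}$, $9/8$ and $25/24$. The same section determines the optimal factor for the lower bound of Zhu et al. Section~\ref{sec:Geometric} contains a second construction, which converges geometrically and uniformly over all $a,b > 0$. The proofs are collected in Section~\ref{sec:Proofs}.

\section{Tail inequalities with square roots}
\label{sec:Roots}

We use the abbreviations
\[
	m := a+b, \quad p := \frac{a}{m}, \quad \bx := 1-x, \quad
	\lambda := a - mx, \quad w(x) := \frac{x^a \bx^b}{B(a,b)} .
\]
Since $\bar{B}_{a,b}(x) = B_{b,a}(\bx)$, every statement about $B_{a,b}$ on $(0,p]$ has a counterpart for $\bar{B}_{a,b}$ on $[p,1)$. The function to be bounded is
\[
	h \ = \ h(x) \ := \ w(x)/B_{a,b}(x) .
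\]
It equals $a \bx^b/Q_{a,b}(x)$ in the notation of Henzi and D\"umbgen (2023). Their Theorem~2.1 says that for $x \in (0,p]$, the value $h$ lies between
\begin{equation}
\label{eq:HD}
	h^{[1]} \ := \ \frac{a(a+1)\bx}{(a+1)\bx + mx}
	\quad\text{and}\quad
	h^{[2]} \ := \ a \Bigl( 1 - \frac{mx}{a+1} \Bigr) .
\end{equation}
For $a = b$ and $x = 1/2$, the ratio of these bounds is $(a+1)^2/(3a+1)$. In this situation $h \sim \sqrt{a/\pi}$ as $a \to \infty$, so no rational function of $(a,b,x)$ approximates $h$ within a universal factor. One square root turns out to be enough.

For real numbers $k, t > 0$ let
\[
	T_k(t) \ := \ \lambda + kx \, \frac{t+b}{t+k} ,
	\qquad
	s_k \ := \ \frac{\lambda - k\bx + \sqrt{(\lambda - k\bx)^2 + 4ka\bx}}{2} .
\]
Thus $s_k$ is the positive fixed point of $T_k$. For $x \le p$, each $T_k$ maps $(0,\infty)$ monotonically into itself. We set $S_0(t) := t$ and $S_n := T_1 \circ \cdots \circ T_n$.

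\begin{Theorem}
\label{thm:Roots}
For $a,b > 0$, $x \in (0,p]$ and integers $n \ge 1$, let
\[
	H_n \ := \ S_n(s_{n+1/2}) ,
	\qquad
	\tilde{H}_n \ := \ S_{n-1} \bigl( \max\{ T_n(a), s_{n-1/2} \} \bigr) .
\]
{\rm (i)} The value $h$ lies between $H_n$ and $\tilde{H}_n$, that is,
\[
	\frac{w(x)}{\max\{H_n,\tilde{H}_n\}} \ \le \ B_{a,b}(x) \
	\le \ \frac{w(x)}{\min\{H_n,\tilde{H}_n\}} .
\]
{\rm (ii)} $H_1$ lies between $h$ and $h^{[1]}$, and $\tilde{H}_1$ lies between $h$ and $h^{[2]}$.

\noindent
{\rm (iii)} If $b \ge 1$, the ratio $\rho_n$ of the upper and the lower bound in {\rm (i)} satisfies
\[
	\rho_1 \ \le \ \sqrt{2}
	\quad\text{and}\quad
	\rho_n \ \le \ 1 + \frac{1}{4n(n-1)} \quad \text{for} \ n \ge 2 .
\]
\end{Theorem}

\begin{Remark}
Both bounds are exact for $b \in \{1,\ldots,n\}$, because $T_b$ is constant. For fixed $a$ and $b$, one has $\rho_n = 1 + O(x^{n+1})$ as $x \to 0$, because $a - s_{n+1/2}$ and all derivatives $T_k'$ are $O(x)$.
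\end{Remark}

\begin{Remark}[The Gaussian limit]
Let $a = b \to \infty$ with $\lambda/\sqrt{a/2} \to z \ge 0$. In units of $\sqrt{a/2}$, the map $T_k$ becomes $t \mapsto z + k/t$, and $s_k$ becomes $z/2 + \sqrt{z^2/4 + k}$. In the limit we recover bounds of Shenton (1954) for Mills' ratio. These bounds, and their error analysis by D\"umbgen (2010), are the model for Theorem~\ref{thm:Roots}. For $z = 0$ we find $\rho_n \to n/\sqrt{n^2 - 1/4} > 1 + 1/(8n^2)$, so part (iii) gives the correct order. Our proof of part (i) combines a recurrence with a Riccati equation, a technique surveyed by Segura (2024).
\end{Remark}

\paragraph{Numerical example.}
For $(a,b) = (4,8)$ and $x = p = 1/3$, the true value is $B_{a,b}(x) = 0.52744\ldots$ Rounded outwards, the enclosures are as follows:
\[
	\begin{array}{c|c|c|c}
		\text{via \eqref{eq:HD}} & n = 1 & n = 2 & n = 3 \\ \hline
		{[0.349, 0.795]} & [0.511, 0.636] & [0.511, 0.531] & [0.526, 0.531]
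	\end{array}
\]

The fixed point $s_1$ is itself a bound for $h$, and it is valid on the whole unit interval.

\begin{Proposition}
\label{prop:Monotone}
For all $a,b > 0$ and $x \in (0,1)$, the value $s_1$ lies between $h$ and $h^{[1]}$. If $b \ge 1$, then $s_1/h$ is nondecreasing in $x \in (0,1)$.
\end{Proposition}

Thus the first bound of Henzi and D\"umbgen is refined on $(p,1)$, too. Their second bound on $(p,1)$ is obtained from the one at $p$ by monotonicity of $Q_{a,b}$, and the same step can be applied to Theorem~\ref{thm:Roots}.

\paragraph{Gamma distributions.}
Let $G_a$ be the gamma distribution function with shape parameter $a$, so that $G_a(y) = \lim_{b\to\infty} B_{a,b}(y/b)$. The constants in Theorem~\ref{thm:Roots} survive this limit, with $y^a e^{-y}/\Gamma(a)$ in place of $w(x)$. For $0 < y \le a$, parts (i) and (iii) hold for $G_a(y)$ with
\[
	T_k(t) \ = \ a - y + \frac{ky}{t+k} .
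\]
For $y \ge a \ge 1$, they hold for $1 - G_a(y)$ with
\[
	T_k(t) \ = \ y - a + k \, \frac{t+a}{t+k}
\]
and with $y - a + n$ in place of $T_n(a)$. In both cases $s_k$ is the positive fixed point of $T_k$.

\paragraph{Binomial distributions.}
Let $Z \sim \mathrm{Bin}(\nu,\theta)$ with $0 < \theta < 1$, and let $k$ be an integer with $0 \le k \le \nu\theta$. Zhu et al.\ (2022, Theorem~2.1) proved that $P(Z \le k)/P(Z = k)$ lies between $L$ and $2L$, where
\[
	L \ := \ \frac{k + 1 - \nu\theta + \sqrt{(k + 1 - \nu\theta)^2 + 4(\nu-k)\theta}}{2} .
\]
They conjectured that the factor $2$ can be lowered to
\[
	\kappa \ := \ \frac{180451625}{143327232} \ = \ 1.259018\ldots ,
\]
and confirmed this in a special case by means of Ramanujan's equation. With the help of Proposition~\ref{prop:Monotone} we obtain the general case.

\begin{Theorem}
\label{thm:Binomial}
For all such $\nu$, $\theta$ and $k$,
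\[
	P(Z \le k) \ < \ \kappa \, L \, P(Z = k) ,
\]
and $\kappa$ cannot be replaced with a smaller constant.
\end{Theorem}

\section{Geometrically convergent bounds}
\label{sec:Geometric}

Faster convergence can be achieved with polynomial weights. For $c \in \R$, define $A_k = A_k(c)$ and $C_k = C_k(c,x)$ by $A_0 := 1$, $A_{-1} := C_{-1} := C_0 := 0$ and, for $k \ge 0$,
\begin{align*}
	(m+k) A_{k+1} \ &= \ [a - mc + k(1-2c)] A_k + kc(1-c) A_{k-1} , \\
	(m+k) C_{k+1} \ &= \ [a - mc + k(1-2c)] C_k + kc(1-c) C_{k-1} + (x-c)^k .
\end{align*}

\begin{Proposition}
\label{prop:Polynomial}
Let $X \sim \mathrm{Beta}(a,b)$, $x \in (0,1)$, $c \in \R$, and let $N \ge 0$ be an even integer. Then $A_N(c) = \Ex (X-c)^N$, and $\Psi_N(c,x) := w(x) C_N(c,x)/A_N(c)$ satisfies
\[
	B_{a,b}(x) - \Psi_N(c,x) \
	= \ \frac{\Ex \bigl( 1_{[X \le x]} (X-c)^N \bigr)}{\Ex (X-c)^N} \ \in \ [0,1] .
\]
\end{Proposition}

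Integration formulae of this kind are classical, see Diaconis and Zabell (1991). Using them for approximation is related to the tau method of Lanczos (1938) and the moment bounds of Lasserre (2017). Our point is that for a suitable $c$, either the lower bound $\Psi_N$ or the upper bound $1 + \Psi_N$ has a geometrically small relative error, with universal constants.

Fix an integer $n \ge 1$ and $x \in (0,p]$. If $a,b \ge 1$, let $N := 2n + 10$ and choose $c$ as follows:
\begin{itemize}
\item If $\lambda^2 > N m x\bx/8$, let $c := x - 0.3 \, N x\bx/\lambda$.
\item Otherwise, let $c$ maximize $A_N(\cdot)$ over the two points $x \pm 0.75 \, A_N(x)^{1/N}$.
\end{itemize}
Then define
\[
	\hat{B}_n(x) \ := \ 1_{[c > x]} + \Psi_N(c,x) .
\]
If $\min\{a,b\} < 1$, standard expansions suffice (cf.\ DiDonato and Morris, 1992). With rising factorials $(\cdot)_k$, we define in this case
\[
	\hat{B}_n(x) \ := \ \begin{cases}
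		\displaystyle
		\frac{w(x)}{a} \sum_{k=0}^{n-1} \frac{(m)_k \, x^k}{(a+1)_k}
			& \text{if} \ x \le \frac{1}{2} , \\[2.5ex]
		\displaystyle
		\frac{w(x)}{a\bx} \sum_{k=0}^{n-1} \frac{(1-b)_k \, (-x/\bx)^k}{(a+1)_k}
			& \text{if} \ x > \frac{1}{2}, \ a\bx \ge n+1 , \\[2.5ex]
		\displaystyle
		1 - \frac{\bx^b}{B(a,b)} \sum_{k=0}^{6n+5} \frac{(1-a)_k \, \bx^k}{k! \, (b+k)}
			& \text{if} \ x > \frac{1}{2}, \ a\bx < n+1 .
	\end{cases}
\]

\begin{Theorem}
\label{thm:Geometric}
For all $a,b > 0$, $x \in (0,p]$ and $n \ge 1$,
\[
	\frac{\hat{B}_n(x)}{1 + 2^{-n}} \ \le \ B_{a,b}(x) \ \le \ \frac{\hat{B}_n(x)}{1 - 2^{-n}} .
\]
If $a,b \ge 1$, then even $\bigl| \hat{B}_n(x) - B_{a,b}(x) \bigr| \le 2^{-n} \min\{ B_{a,b}(x), \bar{B}_{a,b}(x) \}$.
\end{Theorem}

\begin{Remark}
Given $x^a$, $\bx^b$ and $B(a,b)$, which the bounds resulting from \eqref{eq:HD} require as well, $\hat{B}_n(x)$ takes $O(n)$ arithmetic operations and at most one root extraction. This count refers to exact arithmetic, and its constant does not depend on $(a,b,x)$. For $a,b \ge 1$, the second assertion and symmetry yield both $B_{a,b}$ and $\bar{B}_{a,b}$ with relative error at most $2^{-n}$ on all of $(0,1)$. We do not claim that the rate is optimal.
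\end{Remark}

\section{Proofs}
\label{sec:Proofs}

We first record some properties of $T_k$ and $s_k$ for $x \in (0,1)$. For $k \ge 0$ let
\[
	P_k(t) \ := \ t(t - \lambda) - k\bx(a - t) .
\]
Since $\lambda + bx = a\bx$, we have for $k > 0$
\begin{equation}
\label{eq:T}
	T_k(t) \ = \ \frac{(\lambda + kx)t + k(\lambda + bx)}{t+k} \
	= \ \lambda + kx + \frac{k(b-k)x}{t+k} \
	= \ t - \frac{P_k(t)}{t+k} .
\end{equation}
So $T_k$ is nonincreasing if $k \le b$ and nondecreasing if $k \ge b$. The number $s_k$ is the positive root of $P_k$. From $P_k(0) < 0$, $P_k(\lambda) < 0$ and $P_k(a) > 0$ we see that $\max\{\lambda,0\} < s_k < a$, and that $s_k$ is strictly increasing in $k$.

Now differentiate the equation $P_k(s_k) = 0$ with respect to $x$. The equation itself implies that $x[m s_k + k(a - s_k)] = (a - s_k)(s_k + k)$, whence
\begin{equation}
\label{eq:s.prime}
	- x s_k' \ = \ \frac{(a - s_k)(s_k + k)}{2 s_k - \lambda + k\bx} \ > \ 0 .
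\end{equation}

\begin{Lemma}
\label{lem:Tails}
There are functions $\alpha_0 = h, \alpha_1, \alpha_2, \ldots$ on $(0,p]$ such that $\alpha_{k-1} = T_k(\alpha_k)$ for $k \ge 1$, and $s_{k+1/2} < \alpha_k < a$ for $k \ge 0$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Tails}]
For $0 < t < x$ let $v := (x-t)/[x(1-t)] \in (0,1)$, and define
\[
	M_k(x) \ := \ \int_0^x v^k \beta_{a,b}(t) \, \d t ,
	\qquad
	\alpha_k \ := \ x\bx \, M_k'/M_k .
\]
Then $\alpha_0 = h$. Note that $x\bx \, \partial_x v = 1 - v = - t(1-t) \, \partial_t v$ and $w'(t) = (a - mt) \beta_{a,b}(t)$. Thus for $k \ge 1$,
\begin{align}
\label{eq:alpha1}
	\alpha_k M_k \ &= \ k (M_{k-1} - M_k) \\
\label{eq:alpha2}
	&= \ - \int_0^x w(t) \, \partial_t (v^k) \, \d t \
	= \ \int_0^x (a - mt) v^k \beta_{a,b}(t) \, \d t .
\end{align}
The last integral equals $\alpha_k M_k$ for $k = 0$ as well. Hence $\lambda < \alpha_k < a$ for all $k \ge 0$.

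The definition of $v$ can be written as $(a - mt) - \lambda = x v [(a - mt) + b]$. Multiplying by $v^{k-1} \beta_{a,b}(t)$ and integrating, we obtain from \eqref{eq:alpha2} that
\[
	(\alpha_{k-1} - \lambda) M_{k-1} \ = \ x (\alpha_k + b) M_k .
\]
By \eqref{eq:alpha1}, $\alpha_k + k = k M_{k-1}/M_k$, so $\alpha_{k-1} = T_k(\alpha_k)$. Logarithmic differentiation of $\alpha_k + k$ and \eqref{eq:T} give
\[
	x\bx \, \alpha_k' \ = \ (\alpha_k + k)(\alpha_{k-1} - \alpha_k) \ = \ - P_k(\alpha_k)
\]
for $k \ge 1$. For $k = 0$ one finds directly that $x\bx \, h' = h(\lambda - h) = - P_0(h)$.

Let $s := s_{k+1/2}$. Since $\lambda \ge 0$, formula \eqref{eq:s.prime} shows that $x\bx \, s' < - \bx(a - s)/2 = - P_k(s)$. Therefore $\Delta := \alpha_k - s$ satisfies
\[
	x\bx \, \Delta' \ > \ P_k(s) - P_k(\alpha_k) \ = \ - (s + \alpha_k - \lambda + k\bx) \, \Delta .
\]
In particular, $\Delta' > 0$ wherever $\Delta \le 0$. Moreover $\Delta(0+) = 0$, because $\alpha_k$ and $s$ lie in $(\lambda,a)$. If $\Delta(x_o) \le 0$ for some $x_o \in (0,p]$, then $\Delta$ would attain a negative minimum in $(0,x_o)$, where its derivative vanishes. This is a contradiction, so $\Delta > 0$.
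\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Roots}]
By Lemma~\ref{lem:Tails} and the monotonicity of $T_n$,
\begin{align*}
	\max\{T_n(a), s_{n-1/2}\} \ &\le \ \alpha_{n-1} \ \le \ T_n(s_{n+1/2})
		&& \text{if} \ n \le b , \\
	T_n(s_{n+1/2}) \ &\le \ \alpha_{n-1} \ \le \ T_n(a) = \max\{T_n(a), s_{n-1/2}\}
		&& \text{if} \ n \ge b .
\end{align*}
Applying the monotone map $S_{n-1}$ proves (i).

Since $T_1(a) = h^{[2]}$, the case $n = 1$ also proves the claim in (ii) about $\tilde{H}_1$. Next, \eqref{eq:T} and $s_1 - \lambda < mx$ show that for all $x \in (0,1)$,
\begin{equation}
\label{eq:t0}
	h^{[1]} \ = \ T_1(t_o)
	\quad\text{with}\quad
	t_o \ := \ \frac{a\bx}{\bx + mx} \ < \ \frac{a\bx}{\bx + s_1 - \lambda} \ = \ s_1 .
\end{equation}
Thus $t_o < s_{3/2} < \alpha_1$, and applying $T_1$ completes the proof of (ii).

For (iii), note that $s_k^2/k = \bx (a - s_k)/(1 - \lambda/s_k)$ is decreasing in $k$, since $\lambda \ge 0$. For $n = 1$ we have $s_{1/2} \le \tilde{H}_1 \le H_1 \le T_1(s_1) = s_1$, so $\rho_1 \le \sqrt{2}$. For $n \ge 2$ we use the quantities
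\[
	e_k(t) \ := \ \Bigl| \frac{\d \log T_k(t)}{\d \log t} \Bigr| ,
\]
which multiply under composition.

\smallskip
\noindent
\emph{Case 1: $2 \le n \le b$.} For $0 < d < k$ and $s_\pm := s_{k \pm d}$,
\[
	2 P_k(s_+) \ = \ 2d\bx(a - s_+) \ = \ P_{k-d}(s_+) \
	= \ (s_+ - s_-) \bigl( s_+ + s_- - \lambda + (k-d)\bx \bigr) .
\]
Inserting this into \eqref{eq:T} yields
\begin{equation}
\label{eq:Gap}
	T_k(s_+) - s_- \
	= \ (s_+ - s_-) \, \frac{s_+ - s_- + \lambda + k(1+x) + d\bx}{2(s_+ + k)} \ > \ 0 .
\end{equation}
With $d = 1$, we see that $T_k$ maps $[s_k,s_{k+1}]$ into $[s_{k-1},s_k]$ for $2 \le k \le b$. Also, $T_1 \le s_1$ on $[s_1,s_2]$.

Write $r := s_{n-1/2}$ and $s := s_{n+1/2}$. Both $H_n$ and $\tilde{H}_n$ are images under $S_{n-1}$ of points in $[r, T_n(s)] \subset [s_{n-1},s_n]$. Take any $t_{n-1} \in [r,T_n(s)]$ and set $t_{k-1} := T_k(t_k)$ for $k = n-1,\ldots,1$. By the preceding paragraph, all $t_k$ are at most $s$. With $\eta := [\lambda + n(1+x)]/(s+n)$, it follows from \eqref{eq:T} that
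\[
	e_k(t_k) \
	= \ \frac{t_k}{t_k + k} \Bigl( 1 - \frac{\lambda + kx}{t_{k-1}} \Bigr) \
	\le \ 1 - \frac{\lambda + k(1+x)}{s + k} \
	\le \ e^{-k\eta/n} .
\]
The product over $k < n$ is at most $\vartheta := e^{-(n-1)\eta/2} \le 1$. Hence
\[
	\rho_n \ \le \ \bigl( T_n(s)/r \bigr)^\vartheta \ \le \ 1 + \vartheta \bigl( T_n(s)/r - 1 \bigr) .
\]

Let $u := 1/(2n) \le 1/4$. We know that $s/r \le \sqrt{(1+u)/(1-u)}$. This implies that $r/s \ge 1 - u$, so $s - r + \bx/2 \le u(s+n)$. It also implies that $s/r \le 1 + u + 2u^2/3$, as one checks by squaring and using $2/(1-u) \le (7 + 4u)/3$ on $[0,1/4]$. Thus \eqref{eq:Gap} with $k = n$ and $d = 1/2$ gives
\[
	T_n(s)/r - 1 \ \le \ \frac{u e^{2u/3}}{2} \, (\eta + u) .
\]
Applying $y e^{-y} \le e^{-1}$ to $y = (n-1)(\eta + u)/2$, we get $\vartheta (\eta + u) \le 2 e^{-3/4 - u/2}/(n-1)$. Altogether,
\[
	\rho_n - 1 \ \le \ \frac{e^{-3/4 + u/6}}{2n(n-1)} \
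	\le \ \frac{e^{-17/24}}{2n(n-1)} \ < \ \frac{1}{4n(n-1)} .
\]

\noindent
\emph{Case 2: $1 \le b < n$.} Write $\lambda_k := \lambda + kx$. By \eqref{eq:T} and the Cauchy--Schwarz inequality, for all $t > 0$,
\[
	e_k(t) \ = \ \frac{kt \, |\lambda_k - \lambda_b|}{(t+k)(k\lambda_b + t\lambda_k)} \
	\le \ \frac{|\sqrt{\lambda_k} - \sqrt{\lambda_b}|}{\sqrt{\lambda_k} + \sqrt{\lambda_b}} \
	\le \ \tau_k \ := \ \tanh \frac{|\log(k/b)|}{4} .
\]
The last step holds because $\lambda_k/\lambda_b$ lies between $1$ and $k/b$. Both $H_n$ and $\tilde{H}_n$ are images under $S_{n-1}$ of values of $T_n$, and these lie in $[\lambda_b,\lambda_n]$. Consequently,
\[
	\log \rho_n \ \le \ E_n \ := \ \log(n/b) \prod_{k=1}^{n-1} \tau_k .
\]
We show by induction that $E_n \le 1/[8n(n-1)]$ for all integers $n > b$. With $j := \lfloor b \rfloor \ge 1$,
\[
	E_{j+1} \ \le \ \frac{1}{4} \log \Bigl( \frac{j+1}{b} \Bigr) \log \Bigl( \frac{b}{j} \Bigr) \
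	\le \ \frac{\log^2(1 + 1/j)}{16} \ \le \ \frac{1}{8j(j+1)} .
\]
For $n \ge j+1$, we use $\tau_n \le \log(n/b)/4$ and $b \ge 1$ to obtain
\[
	E_{n+1} \ \le \ \Bigl( \tau_n + \frac{1}{4n} \Bigr) E_n \
	\le \ \Bigl( \frac{\sqrt{n} - 1}{\sqrt{n} + 1} + \frac{1}{4n} \Bigr) E_n \
	\le \ \frac{n-1}{n+1} \, E_n .
\]
The last step follows from $(n+1)/(\sqrt{n}+1) \ge 1.2 \ge 1 + (n+1)/(8n)$ for $n \ge 2$. This completes the induction, and $\rho_n \le e^{E_n} \le 1 + 2E_n$ proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Monotone}]
Let $s := s_1$. The function $w/s$ vanishes at $0+$, and its derivative is $J \beta_{a,b}$ with $J := \lambda/s - x\bx s'/s^2$. Hence
\[
	\frac{h(x)}{s(x)} \ = \ \frac{1}{B_{a,b}(x)} \int_0^x J(t) \beta_{a,b}(t) \, \d t .
\]
We use \eqref{eq:s.prime} and $\bx(a - s) = s(s - \lambda)$, and then $s = T_1(s)$, to get
\[
	1 - J \ = \ \frac{s - \lambda}{s} \cdot \frac{s - \lambda - x}{2s - \lambda + \bx} \
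	= \ \frac{x(s+b)}{s(s+1)} \cdot \frac{(b-1)x}{(s+1)^2 + (b-1)x} ,
\]
where all denominators are positive. So $h \le s$ if $b \ge 1$, and $h \ge s$ if $b \le 1$. By \eqref{eq:t0}, $s = T_1(s) \le h^{[1]}$ if $b \ge 1$, and $s \ge h^{[1]}$ if $b \le 1$. This proves the first claim.

If $b \ge 1$, both factors on the right are nonnegative and nondecreasing in $x$, because $s$ is decreasing. Thus $J$ is nonincreasing, and so is its average $h/s$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Binomial}]
For $k = 0$ we have $L = 1$ and the claim is obvious, so let $k \ge 1$ and $l := \nu - k \ge 1$. With $(a,b,x) := (l, k+1, 1-\theta)$,
\[
	P(Z \le k) \ = \ B_{a,b}(x) , \quad
	P(Z = k) \ = \ \frac{w(x)}{a\bx} , \quad
	L \ = \ \frac{a\bx}{s_1} .
\]
Thus we have to show that $s_1/h < \kappa$. By Proposition~\ref{prop:Monotone}, we may assume that $\theta = k/\nu$. Then
\[
	L \ = \ L(v) \ := \ 1/2 + \sqrt{v + 1/4}
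	\quad\text{with}\quad 1/v \ := \ 1/k + 1/l ,
\]
and $P(Z \le k)/P(Z = k)$ equals
\begin{equation}
\label{eq:gamma}
	\gamma(k,l) \ := \ \sum_{i=0}^k \frac{k!}{(k-i)! \, k^i} \prod_{r=1}^i \frac{1}{1 + r/l} \
	= \ l \int_0^1 (1-t)^{l-1} (1 + lt/k)^k \, \d t .
\end{equation}
The second equality holds for all real $l > 0$, by the binomial formula. Substituting $1 - t = e^{-y/l}$ gives
\[
	\gamma(k,l) \ = \ \int_0^\infty
		\exp \Bigl( - y + \int_0^y \frac{\d u}{1 + l(e^{u/l} - 1)/v} \Bigr) \, \d y .
\]
For fixed $v$, the right-hand side is strictly increasing in $l$. Therefore
\begin{equation}
\label{eq:F}
	\gamma(k,l) \ < \ F(v) \ := \ \int_0^\infty e^{-y} (1 + y/v)^v \, \d y .
\end{equation}

\emph{Step 1: $F$ is a concave function of $L$.} Since $v = L(L-1)$, we need $(4v+1) F'' + 2F' \le 0$. Let $t = t(\tau) > 0$ solve $t - \log(1+t) = \tau$, and let $\phi(\tau) := t'(\tau) = 1 + 1/t$. Then
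\[
	F(v) \ = \ v \int_0^\infty e^{-v\tau} \phi(\tau) \, \d\tau \
	= \ \int_0^\infty e^{-y} \phi(y/v) \, \d y .
\]
Hence $F'(v) = \int_0^\infty e^{-v\tau} \psi \, \d\tau$ with $\psi := - \tau \phi' = \tau(1+t)/t^3$. Differentiating again and integrating by parts,
\[
	F''(v) \ = \ - \int_0^\infty e^{-v\tau} \tau\psi \, \d\tau \
	= \ - \frac{1}{v} \int_0^\infty e^{-v\tau} \psi \Bigl( 2 - \frac{\tau(3+2t)}{t^2} \Bigr) \, \d\tau .
\]
There is no boundary term, as $\tau\psi = O(\tau^{1/2})$ near $0$. Consequently,
\[
	(4v+1) F''(v) + 2F'(v) \
	= \ - \int_0^\infty e^{-v\tau} \psi \Bigl( 6 - \frac{\tau(12 + 8t - t^2)}{t^2} \Bigr) \, \d\tau .
\]
Let $D := 6 + 6t + t^2$. The function $\log(1+t) - 3t(2+t)/D$ vanishes at $0$ and has derivative $t^4/[(1+t)D^2]$, so $\tau \le t^2(3+t)/D$. Since $(3+t)(12 + 8t - t^2) = 6D - t^2 - t^3$, the integrand is nonnegative.

\emph{Step 2: $v \le 11$, $v = 12$ or $v \ge 13$.} For integers $j$, we have $F(j) = \sum_{i=0}^j \omega_i$ with $\omega_i := j!/[(j-i)! \, j^i]$. Evaluating three of these sums gives
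\[
	\frac{F(11)}{L(11)} \ = \ 1.259014\ldots , \quad
	\frac{F(12)}{L(12)} \ = \ \kappa , \quad
	\frac{F(13)}{L(13)} \ = \ 1.259004\ldots .
\]
So $F - \kappa L$ is concave in $L$, zero for $v = 12$, and negative for $v = 11$ and $v = 13$. It is therefore negative for all $v \notin (11,13)$, and the claim follows from \eqref{eq:F}.

\emph{Step 3: $j - 1 < v < j$ with $j \in \{12,13\}$.} Since $k > v$ is an integer, $k \ge j$. Define $l_o$ by $1/j + 1/l_o = 1/v$. Then $l \le l_o$, so $\gamma(k,l) \le \gamma(j,l_o)$. Moreover, $y := j/l_o = j/v - 1$ lies in $(0,1/11)$.

With $\omega_{j+1} := 0$, we have $i\omega_i = j(\omega_i - \omega_{i+1})$. Summation by parts yields
\[
	\sum_i i(i+1) \omega_i \ = \ j F(j) ,
	\qquad
	\sum_i i^2(i+1)^2 \omega_i \ = \ j \sum_i (3i^2 + i) \omega_i \ \le \ 3j^2 F(j) .
\]
In \eqref{eq:gamma} with $(j,l_o)$ in place of $(k,l)$, the product is at most $1/(1 + \xi_i) \le 1 - \xi_i + \xi_i^2$, where $\xi_i := i(i+1)/(2l_o)$. Hence
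\[
	\gamma(j,l_o) \ \le \ F(j) \, (1 - y/2 + 3y^2/4) .
\]
On the other hand, $j/(1+y) + 1/4$ is log-convex in $y$, so $L(v) = L(j/(1+y))$ is convex in $y$. Its tangent at $y = 0$ gives
\[
	L(v) \ \ge \ L(j) \Bigl( 1 - \frac{y}{2} + \frac{y}{4\sqrt{j + 1/4}} \Bigr) .
\]
Since $3y\sqrt{j + 1/4} < 3\sqrt{13.25}/11 < 1$, we obtain $\gamma(k,l)/L(v) < F(j)/L(j) \le \kappa$.

Finally, for $k = 12$ and $l \to \infty$, the ratio $\gamma(k,l)/L(v)$ tends to $F(12)/L(12) = \kappa$. So the constant is optimal.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Polynomial}]
Since $t(1-t) = c(1-c) + (1-2c)(t-c) - (t-c)^2$, the derivative of $w(t)(t-c)^k$ equals $\beta_{a,b}(t)$ times
\[
	[a - mc + k(1-2c)] (t-c)^k + kc(1-c) (t-c)^{k-1} - (m+k) (t-c)^{k+1} .
\]
Integration over $(0,1)$ and induction show that $A_k = \Ex (X-c)^k$. In the same way, integration over $(0,x)$ shows that $\Ex \bigl( 1_{[X \le x]} (X-c)^k \bigr) = A_k B_{a,b}(x) - w(x) C_k$.
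\end{proof}

The proof of Theorem~\ref{thm:Geometric} uses three known facts about log-concavity.
\begin{itemize}
\item[(F1)] Convolutions of log-concave functions are log-concave (Pr\'ekopa, 1973). In particular, a log-concave density has a log-concave distribution function.
\item[(F2)] If $Y$ has a log-concave density, then $P(Y \le \Ex Y)$ and $P(Y \ge \Ex Y)$ are at least $1/e$ (Lov\'asz and Vempala, 2007, Lemma~5.4).
\item[(F3)] If $Y \ge 0$ has a log-concave density, then $(\Ex Y^k/k!)^{1/k}$ is nonincreasing in $k \ge 1$ (Karlin et al., 1961).
\end{itemize}

\begin{Lemma}
\label{lem:Shift}
Let $Y \ge 0$ have a log-concave density, let $N \ge 2$ be even, and let $\mu := (\Ex Y^N/N!)^{1/N}$. Then for $\delta > 0$,
\[
	\Ex (Y + \delta)^N \ \ge \ \Ex Y^N \sum_{j=0}^N \frac{(\delta/\mu)^j}{j!} ,
	\qquad
	\Ex (Y - \delta)^N \ \le \ \delta^N + e^{-\delta/\mu} \, \Ex Y^N .
\]
\end{Lemma}

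\begin{proof}[\bf Proof of Lemma~\ref{lem:Shift}]
By (F3), $\Ex Y^k \ge k! \, \mu^k$ for $0 \le k \le N$, and the binomial formula gives the first inequality. By (F1), $g(\delta) := \Ex [(Y - \delta)^+]^N$ is log-concave. Since $g'(0)/g(0) = - N \Ex Y^{N-1}/\Ex Y^N \le - 1/\mu$, we get $g(\delta) \le g(0) e^{-\delta/\mu}$. It remains to note that $\Ex (Y - \delta)^N \le \delta^N + g(\delta)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Geometric}]
Let $R := |\hat{B}_n(x) - B_{a,b}(x)|$. The first assertion is equivalent to $R \le 2^{-n} B_{a,b}(x)$.

Suppose first that $a,b \ge 1$, so that $\beta_{a,b}$ is log-concave. Let $q_- := B_{a,b}(x)$, $q_+ := \bar{B}_{a,b}(x)$ and $q := \min\{q_-,q_+\}$. Let $Y_\pm$ be distributed as $|X - x|$ given $\pm(X - x) > 0$, and put $\zeta := \lambda^2/(mx\bx)$. We have $N \ge 12$, and we must show that
\begin{equation}
\label{eq:Goal}
	R \ \le \ 32 \cdot 2^{-N/2} q .
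\end{equation}
By (F1), $\log B_{a,b}$ is concave, and its derivative at $x$ is $h/(x\bx)$.

\smallskip
\noindent
\emph{Case 1: $\zeta > N/8$.} Let $\mu_o := x\bx/\lambda$ and $\delta := x - c = 0.3 N \mu_o$. Since $h > \lambda$, concavity gives $P(Y_- > y) \le e^{-y/\mu_o}$ for $y \ge 0$. With $N! \le e\sqrt{N} (N/e)^N$ and $e^{-1.3}/0.3 < 0.91$, it follows that
\[
	\Ex (Y_- - \delta)^N \ \le \ \delta^N + N! \, \mu_o^N e^{-0.3 N} \
	\le \ \delta^N \bigl( 1 + e\sqrt{N} \, 0.91^N \bigr) \ \le \ 5 \delta^N .
\]
Moreover, $p - c = \zeta\mu_o + \delta > (17/12) \delta > \sqrt{2} \, \delta$, and $A_N(c) \ge (p - c)^N$ by Jensen's inequality. Proposition~\ref{prop:Polynomial} yields $R \le 5 \cdot 2^{-N/2} q_-$. This implies \eqref{eq:Goal}, because $q_+ \ge 1/e$ by (F2), so that $q_- \le e q$.

\smallskip
\noindent
\emph{Case 2: $\zeta \le N/8$.} By Proposition~\ref{prop:Monotone}, $h \le s_1$. Hence
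\[
	\lambda(h - \lambda) \ \le \ s_1(s_1 - \lambda) \ = \ \bx(a - s_1) \ \le \ mx\bx ,
\]
that is, $(p - x) h/(x\bx) \le \zeta + 1$. By concavity, $q_- \ge B_{a,b}(p) e^{-\zeta-1}$. Together with (F2), this shows that
\[
	q \ \ge \ e^{-2 - N/8} .
\]
Let $\sigma^N := A_N(x) = q_- \Ex Y_-^N + q_+ \Ex Y_+^N$ and $\delta := 0.75 \, \sigma$. Since $N! \ge \sqrt{2\pi N} (N/e)^N \ge e^2 (N/e)^N$, the numbers $\mu_\pm := (\Ex Y_\pm^N/N!)^{1/N}$ satisfy
\[
	\delta/\mu_\pm \ \ge \ 0.75 \, (q \, N!)^{1/N} \ \ge \ 0.75 \, e^{-9/8} N \ \ge \ u \ := \ 0.24 N .
\]
The choice of $c$ and Lemma~\ref{lem:Shift} give
\begin{align*}
	2 A_N(c) \ &\ge \ A_N(x - \delta) + A_N(x + \delta) \
		\ge \ q_+ \Ex (Y_+ + \delta)^N + q_- \Ex (Y_- + \delta)^N \\
	&\ge \ \sigma^N \sum_{j=0}^N \frac{u^j}{j!} \ \ge \ 0.95 \, \sigma^N e^u .
\end{align*}
The last step is Chebyshev's inequality for the Poisson distribution with mean $u$, as $u/(N-u)^2 < 0.05$. If $c = x \pm \delta$, then by Proposition~\ref{prop:Polynomial}, Lemma~\ref{lem:Shift} and $0.75 < e^{-0.24}$,
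\[
	R \, A_N(c) \ = \ q_\pm \Ex (Y_\pm - \delta)^N \
	\le \ \delta^N + \sigma^N e^{-u} \ \le \ 2 \sigma^N e^{-u} .
\]
Thus $R/q \le (4e^2/0.95) \, e^{-0.355 N}$. This proves \eqref{eq:Goal}, since $4e^2/0.95 < 32$ and $\log(2)/2 < 0.355$.

\smallskip
Now suppose that $\min\{a,b\} < 1$. If $x \le 1/2$, we use the expansion
\[
	B_{a,b}(x) \ = \ \frac{w(x)}{a} \sum_{k=0}^\infty \frac{(m)_k \, x^k}{(a+1)_k}
\]
(Olver et al., 2010, formula~8.17.8). Consecutive terms have ratio $(m+k)x/(a+1+k)$. This is at most $1/2$, because $m < a+1$ if $b < 1$, and $mx \le a < (a+1)/2$ if $a < 1$. Hence the terms with $k \ge n$ contribute at most a fraction $2^{-n}$ of the sum.

If $x > 1/2$, then $a > b$, so $b < 1$. Let $y := a\bx$. The integrals $I_k := \int_0^x t^{a+k-1} (1-t)^{b-k-1} \, \d t$ satisfy
\[
	(a+k) I_k \ = \ x^{a+k} \bx^{b-k-1} - (k+1-b) I_{k+1}
	\quad\text{and}\quad
	I_n \ \le \ \bx^{-n} I_0 .
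\]
For $y \ge n+1$, iterating the first relation $n$ times shows that
\[
	\frac{R}{B_{a,b}(x)} \ = \ \frac{(1-b)_n \, I_n}{(a)_n \, I_0} \ \le \ \frac{n!}{y^n} \ \le \ 2^{-n} ,
\]
because $n! \le [(n+1)/2]^n$.

For $y < n+1$, the series in the definition of $\hat{B}_n(x)$ arises from termwise integration of $\int_0^{\bx} t^{b-1} (1-t)^{a-1} \, \d t$. Its coefficients satisfy
\[
	\frac{|(1-a)_k| \, \bx^k}{k!} \ \le \ \prod_{j=1}^k \max \Bigl\{ \frac{1}{2}, \frac{y}{j} \Bigr\} \
	\le \ 2^{-k} e^{2y} .
\]
With $M := 6n+6$, it follows that $R \le w(x) \, x^{-a} \, 2^{1-M} e^{2y}/M$. Here $x^{-a} \le 4^y$, by concavity of the logarithm on $[1/2,1]$. Moreover, $h = T_1(\alpha_1) \le \lambda + x \le y + 1 \le M$ by \eqref{eq:T}. Since $4e^2 < 32$, we arrive at
\[
	R/B_{a,b}(x) \ \le \ 2^{1-M} (4e^2)^y \ \le \ 2^{1 - M + 5(n+1)} \ = \ 2^{-n} .
	\qedhere
\]
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
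\small
\item Alfers, D. and Dinges, H. (1984). A normal approximation for beta and gamma tail probabilities. \textsl{Z. Wahrsch. Verw. Gebiete} \textbf{65}, 399--420.
\item Diaconis, P. and Zabell, S. (1991). Closed form summation for classical distributions: variations on a theme of de Moivre. \textsl{Statist. Sci.} \textbf{6}, 284--302.
\item DiDonato, A.R. and Morris, A.H. (1992). Significant digit computation of the incomplete beta function ratios. \textsl{ACM Trans. Math. Software} \textbf{18}, 360--373.
\item D\"umbgen, L. (2010). Bounding standard Gaussian tail probabilities. arXiv:1012.2063.
\item Ferreira, C., L\'opez, J.L. and P\'erez Sinus\'{\i}a, E. (2018). Uniform representations of the incomplete beta function in terms of elementary functions. \textsl{Electron. Trans. Numer. Anal.} \textbf{48}, 450--461.
\item Henzi, A. and D\"umbgen, L. (2023). Various new inequalities for beta distributions. arXiv:2202.06718, Version~9.
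\item Karlin, S., Proschan, F. and Barlow, R.E. (1961). Moment inequalities of P\'olya frequency functions. \textsl{Pacific J. Math.} \textbf{11}, 1023--1033.
\item Lanczos, C. (1938). Trigonometric interpolation of empirical and analytical functions. \textsl{J. Math. Phys.} \textbf{17}, 123--199.
\item Lasserre, J.B. (2017). Computing Gaussian \& exponential measures of semi-algebraic sets. \textsl{Adv. Appl. Math.} \textbf{91}, 137--163.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \textsl{Random Structures Algorithms} \textbf{30}, 307--358.
\item McKay, B.D. (1989). On Littlewood's estimate for the binomial distribution. \textsl{Adv. Appl. Probab.} \textbf{21}, 475--478.
\item Nemes, G. and Olde Daalhuis, A.B. (2016). Uniform asymptotic expansion for the incomplete beta function. \textsl{SIGMA} \textbf{12}, 101.
\item Olver, F.W.J., Lozier, D.W., Boisvert, R.F. and Clark, C.W., eds. (2010). \textsl{NIST Handbook of Mathematical Functions}. Cambridge University Press.
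\item Perrault, P. (2025). Sharper perturbed-Kullback-Leibler exponential tail bounds for beta and Dirichlet distributions. arXiv:2508.07991.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \textsl{Acta Sci. Math. (Szeged)} \textbf{34}, 335--343.
\item Segura, J. (2016). Sharp bounds for cumulative distribution functions. \textsl{J. Math. Anal. Appl.} \textbf{436}, 748--763.
\item Segura, J. (2024). On bounds for ratios of contiguous hypergeometric functions. arXiv:2408.05573.
\item Shenton, L.R. (1954). Inequalities for the normal integral including a new continued fraction. \textsl{Biometrika} \textbf{41}, 177--189.
\item Temme, N.M. (1992). Asymptotic inversion of the incomplete beta function. \textsl{J. Comput. Appl. Math.} \textbf{41}, 145--157.
\item Zhu, H., Li, Z. and Hayashi, M. (2022). Nearly tight universal bounds for the binomial tail probabilities. arXiv:2211.01688.
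\item Zubkov, A.M. and Serov, A.A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. \textsl{Theory Probab. Appl.} \textbf{57}, 539--544.
\end{list}

\end{document}
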